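# Exact Minimax Constants for Decoupled Bandits: Adaptivity, Horizon, and Best-of-Both-Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit, the learner pays the loss of one arm and observes the loss of another arm of its choice. Kim, Lee and Oh (2026) gave a Best-of-Both-Worlds (BOBW) policy whose adversarial regret $O(\sqrt{KT})$ is optimal up to a constant. We determine how far this guarantee can be improved. As $K$ and $T/K$ grow, the minimax pseudo-regret is asymptotic to $\frac12\sqrt{KT}$ against oblivious adversaries and to $\frac{\sqrt3}{2}\sqrt{KT}$ against adaptive adversaries. If the adversary is adaptive and the horizon is unknown, the optimal constant is $1$. We prove matching lower and upper bounds in all three cases. Each constant can be approached while keeping time-independent regret in the stochastic regime.

## 1 Introduction

A learner in a $K$-armed bandit receives feedback only from the arm it plays. The *decoupled* model of Avner et al. (2012) removes this restriction: in each of $T$ rounds, the learner exploits one arm and explores a freely chosen arm. Their motivating example is a radio that transmits on one channel while sensing another.

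Decoupling changes the stochastic problem considerably. Rouyer and Seldin (2020) obtained regret $O(K/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest gap, together with adversarial regret $O(\sqrt{KT})$. Jin et al. (2023) refined the dependence on the gaps. Kim et al. (2026) matched the first pair of guarantees with a Follow-the-Perturbed-Leader (FTPL) policy that needs neither optimization nor resampling.

The adversarial problem is understood only up to constants. For Pareto shape $\alpha=3$, the leading constant in the proof of Kim et al. is about $69$ after tuning. The best upper bound we know is $\sqrt{2KT}$, inherited from standard bandits (Lattimore and Szepesvári, 2019; Zimmert and Lattimore, 2019). The lower bound of Avner et al. is also inherited, from Auer et al. (2002), whose constant is $1/20$. This leaves the following question:

> *What is the smallest adversarial regret that a decoupled policy can guarantee, and can a BOBW policy attain it?*

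**Contributions.** The answer depends on the adversary and on knowledge of the horizon.

| Adversary | Horizon | Optimal coefficient of $\sqrt{KT}$ | Result |
|---|---|---|---|
| adaptive | known | $\sqrt3/2$ | Theorem 3.1 |
| oblivious | known | $1/2$ | Theorem 3.2 |
| adaptive | unknown | $1$ | Theorem 3.3 |

- The first constant is attained by a closed-form policy that takes $O(K)$ time per round.
- The first two rows separate adaptive from oblivious adversaries, even for pseudo-regret. Reaching a given average regret takes three times as many rounds against an adaptive adversary.
- The last row is the setting of Kim et al. No horizon-free choice of perturbations, learning rates or exploration probabilities can take their constant below $1$.
- All three constants are optimal within the class of BOBW policies as well (Corollary 3.4).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The symbol $o(1)$ refers to the limit $K\wedge(T/K)\to\infty$. It is uniform over adversaries, with auxiliary constants held fixed.

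### 2.1 Problem setting

In round $t$, the adversary chooses $\ell_t\in[0,1]^K$ while the learner chooses $i_t,j_t\in[K]$. The learner pays $\ell_{t,i_t}$ and sees only $\ell_{t,j_t}$. Its pseudo-regret is
$$\mathrm{Reg}(T)=\max_i \mathrm{Reg}_i(T),\qquad \mathrm{Reg}_i(T)=\mathbb E\sum_{t\le T}(\ell_{t,i_t}-\ell_{t,i}).$$

An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary may use the past actions $(i_s,j_s)_{s<t}$. Both know the policy and may randomize. Let $R^{\rm ob}(K,T)$ and $R^{\rm ad}(K,T)$ be the corresponding minimax values. For an unknown horizon, define
$$C_K=\inf_{\text{policy}}\ \limsup_{T\to\infty}\ \sup_{\text{adaptive}}\ \frac{\mathrm{Reg}(T)}{\sqrt{KT}}.$$

In the stochastically constrained adversarial (SCA) regime, there are an arm $i^*$ and fixed gaps with $\mathbb E[\ell_{t,i}-\ell_{t,i^*}\mid\text{past}]=\Delta_i\ge\Delta_{\min}>0$ for $i\ne i^*$.

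### 2.2 Previous approaches

Rouyer and Seldin use polynomial weights $w$, going back to Audibert and Bubeck (2009). With Tsallis exponent $2/3$, they explore in proportion to $w_i^{2/3}$. The corresponding FTPL policy of Kim et al. has $\alpha=3$. Roughly, it exploits according to the inverse cube of an estimated loss gap and explores according to its inverse square. Both papers select this exponent for its stochastic guarantee. It also appears on both sides of Theorem 3.1.

With full information, sharp constants are classical for a known horizon (Cesa-Bianchi and Lugosi, 2006), and Harvey et al. (2020) found the anytime constant for two experts. Adversaries that withdraw an arm's advantage when it is sampled have been used for other notions of regret (Bacchiocchi et al., 2026; Qian and Wei, 2026).

We borrow several tools:

- the orthogonality condition of Blackwell (1956);
- centered loss estimates (Zimmert and Lattimore, 2019);
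- Tsallis potentials of a posterior (Lattimore and Szepesvári, 2019);
- restarted sequential tests (Lai et al., 2011);
- small pools of candidates (Peng and Zhang, 2023);
- the choice of a random time scale (Drucker, 2013; Feige et al., 2017).

## 3 Minimax constants for decoupled bandits

### 3.1 Technical challenges

The usual lower bound hides one arm with a constant advantage. A decoupled learner can test candidates one after another at no cost, so this construction is too weak. Our adaptive adversary adjusts the advantage until all exploration choices make essentially the same progress.

Against an oblivious adversary, sequential testing is optimal. The difficulty is that the losses may oscillate or spike on the time scale of the tests.

When the horizon is unknown, the adversary would like to end the game once its arm is discovered. It must, however, fix $T$ in advance. We handle this by splitting one likelihood ratio among several deterministic horizons.

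### 3.2 Proposed policy

The policy gives each arm a regret budget and keeps all budgets positive. For $T\ge K$, set
$$\gamma=\tfrac12(K/T)^{1/4},\qquad B(K,T)=\sqrt{KT\Big(\frac{3}{4(1-\gamma)^4}+8\gamma\Big)}\le4\sqrt{KT}.$$

**Algorithm 1.** Start with $z_i=B(K,T)$ for all $i$. In each round, write $S_r=\sum_i z_i^{-r}$ and proceed as follows.

1. **Exploitation.** Draw $i_t$ from $w_i=z_i^{-3}/S_3$.
2. **Exploration.** Draw $j=j_t$ from
$$p_j=(1-\gamma)\frac{q_j}{\sum_kq_k}+\frac\gamma K,\qquad q_j=\sqrt{(1-2w_j)z_j^{-4}+w_j^2S_4}.$$
3. **Update.** For every $k$, add $d_k=p_j^{-1}(\ell_{t,j}-\frac12)(\mathbb 1[k=j]-w_j)$ to $z_k$.

When no arm has large weight, $q_j\approx z_j^{-2}$. These are the exponents of FTPL with $\alpha=3$.

**Sharing exploration.** Our other policies combine subroutines. Each round's observation is assigned to one subroutine at random, and we call the assignment probability its *share*. A policy with share $\varepsilon$ is told that the loss is $\frac12$ whenever the round is not assigned to it. It therefore faces the losses $\frac12+I_t(\ell_t-\frac12)$, with independent Bernoulli$(\varepsilon)$ variables $I_t$. Its true regret is $1/\varepsilon$ times its regret on those losses.

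### 3.3 Theoretical guarantees

**Theorem 3.1 (adaptive adversaries).** For all $T\ge K\ge2$,
$$\frac{\sqrt3}{2}\sqrt{KT}\Big(1-\frac{3}{2K^{1/3}}-\frac{3K}{2T}\ln\frac{eT}{K}\Big)\le R^{\rm ad}(K,T)\le B(K,T).$$
Algorithm 1 attains the upper bound. In particular, $R^{\rm ad}(K,T)=(\frac{\sqrt3}2+o(1))\sqrt{KT}$.

The proof is in Appendix B. The next result, proved in Appendix C, shows that its lower bound requires adaptivity.

**Theorem 3.2 (oblivious adversaries).** $R^{\rm ob}(K,T)=(\frac12+o(1))\sqrt{KT}$.

Algorithm 1 uses the horizon. Appendix D determines the cost of not knowing it.

**Theorem 3.3 (unknown horizon).** $\lim_{K\to\infty}C_K=1$. Moreover, for every $\varepsilon>0$ there is $K_0$ such that, for each $K\ge K_0$, a single policy has $\mathrm{Reg}(T)\le(1+\varepsilon)\sqrt{KT}$ against adaptive adversaries for all $T\ge K_0K$.

**Corollary 3.4 (BOBW).** Fix $\varepsilon\in(0,1/4)$. Each policy above can be modified to have regret $O(K/(\varepsilon^2\Delta_{\min}))$ in the SCA regime. The modification does not use the horizon, and it changes an adversarial bound $R$ into
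$$\frac{R}{1-3\varepsilon}+\frac{\sqrt T+3}{\varepsilon}.$$

The last term is $o(\sqrt{KT})$. The proof is in Appendix E.

### 3.4 Proof sketch

We use three lemmas, proved in Appendix A.

**Lemma 3.5 (positive budgets).** The budgets of Algorithm 1 stay positive through round $T$, for all losses and all random draws. Consequently, $\mathrm{Reg}(t)\le B(K,T)$ for every $t\le T$.

A *front end* is a subroutine that recommends an arm $a_t$ in each round and may *admit* arms between rounds. Let $\tau_i$ be the round after which arm $i$ is first admitted, or $\infty$ if it never is. The next lemma says that an arm matters only until its admission.

**Lemma 3.6 (pool).** Let $\sigma\le T$ be a stopping time. Suppose a front end admits at most $m-1$ arms before round $\sigma$, where $m\le T$. With an additional share $\varepsilon$, a policy can guarantee for every $i$ that
$$\mathbb E\sum_{t\le\sigma}(\ell_{t,i_t}-\ell_{t,i})\le\mathbb E\sum_{t\le\sigma\wedge\tau_i}(\ell_{t,a_t}-\ell_{t,i})+\frac{8\sqrt{mT}}{\varepsilon}.$$

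For the lower bounds, let the variables $\xi_{t,i}=1-2\ell_{t,i}$ be independent fair signs under $\mathbb P_0$. Let $O_t$ consist of $j_t$ and an independent, possibly empty, random set of arms. Let $\mathcal G_t$ be generated by $i_s,j_s,O_s$ and $(\xi_{s,k})_{k\in O_s}$ for $s\le t$.

**Lemma 3.7 (tilting).** Fix a policy, an arm $i$ and $\mathcal G_{t-1}$-measurable variables $\delta_t\in[-1,1]$. Set $Y_1=y>0$ and
$$Y_{t+1}=Y_t\big(1+\delta_t\xi_{t,i}\mathbb 1[i\in O_t]\big).$$
There is an adaptive adversary for which
$$y\,\mathrm{Reg}_i(T)=\tfrac12\,\mathbb E_0\sum_{t\le T}Y_t\delta_t\mathbb 1[i_t\ne i].$$
If the $\delta_t$ are deterministic, this adversary is oblivious.

For Theorem 3.1, we take $\delta_{t,i}$ roughly proportional to $Y_{t,i}^{-1/3}$. The instantaneous regret is then proportional to $\sum_iY_{t,i}^{2/3}$. To leading order, this sum decreases at the same rate whichever arm is explored.

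For Theorem 3.2, measure time $s$ in units of $T$ and regret in units of $\frac12\sqrt{KT}$. A sequential search with threshold $\nu$ discovers an arm of advantage $g$ at rate about $2\nu(g-\nu)$. We can therefore charge regret at rate $\nu$ before the discovery, and charge $1/(2\nu)$ at the discovery. With $\nu(s)=1/(2\sqrt{1-s})$, the total charge is $1$ whenever the discovery occurs.

For Theorem 3.3, both bounds come from the reciprocal of a four-dimensional squared Bessel process. It determines the learner's sampling rates and the adversary's likelihood ratios.

## 4 Conclusion

The adversarial guarantee for decoupled bandits can be improved to the constants $\frac12$, $\frac{\sqrt3}2$ and $1$ in the three settings above, and no further. Time-independent stochastic regret does not change these limits. Algorithm 1 is simple, whereas the constructions for Theorems 3.2 and 3.3 need very large $K$ and $T/K$. We leave open the constant for an oblivious adversary with an unknown horizon, which our results place in $[\frac12,1]$.

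## References

- Audibert and Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Avner, Mannor and Shamir (2012). Decoupling exploration and exploitation in multi-armed bandits. *ICML*.
- Bacchiocchi, Cesari and Colomboni (2026). An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games*.
- de Rooij, van Erven, Grünwald and Koolen (2014). Follow the leader if you can, hedge if you must. *JMLR*.
- Drucker (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*.
- Ethier and Kurtz (1986). *Markov Processes: Characterization and Convergence*.
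- Feige, Koren and Tennenholtz (2017). Chasing ghosts: competing with stateful policies. *SIAM J. Comput.*
- Harvey, Liaw, Perkins and Randhawa (2020). Optimal anytime regret with two experts. *FOCS*.
- Jin, Liu and Luo (2023). Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. *NeurIPS*.
- Kim, Lee and Oh (2026). Follow-the-Perturbed-Leader for decoupled bandits: best-of-both-worlds and practicality. *ICML*; arXiv:2510.12152.
- Lai, Poor, Xin and Georgiadis (2011). Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*.
- Lattimore and Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- Peng and Zhang (2023). Online prediction in sub-linear space. *SODA*.
- Qian and Wei (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
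- Revuz and Yor (1999). *Continuous Martingales and Brownian Motion*.
- Rouyer and Seldin (2020). Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*.
- Zimmert and Lattimore (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

## A Omitted proofs for lemmas

### A.1 Positive budgets (Lemma 3.5)

Note that $q_j^2=\sum_kz_k^{-4}(\mathbb 1[k=j]-w_j)^2$. Since $S_4^2\le S_3S_5$,
$$\sum_jz_j^2q_j^2=S_2-\frac{2S_5}{S_3}+\frac{S_4^2}{S_3^2}\le S_2.$$
Cauchy–Schwarz gives $\sum_jq_j\le S_2$. Hence, whichever arm is explored,
$$\sum_kz_k^{-3}d_k=0,\qquad \sum_kz_k^{-4}d_k^2\le\frac{S_2^2}{4(1-\gamma)^2},\qquad |d_k|\le\frac K{2\gamma}.\tag{1}$$

Suppose that $1/S_2\ge8\gamma T=K/(2\gamma^3)$. By (1) and $\gamma\le\frac12$, we have $|d_k|z_k^{-2}\le S_2$. Thus $d_k^2/z_k^2\le KS_2/(2\gamma)\le\gamma^2$, and the new budgets are positive.

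For $u\ge-\gamma$,
$$(1+u)^{-2}=1-2u+\frac{u^2(3+2u)}{(1+u)^2}\le1-2u+\frac{3u^2}{(1-\gamma)^2}.$$
Put $\kappa=3/(4(1-\gamma)^4)$. By (1), the new sum satisfies $S_2'\le S_2+\kappa S_2^2$, so $1/S_2'\ge1/S_2-\kappa$. Initially $1/S_2=\kappa T+8\gamma T$. The supposition therefore holds in every round, by induction.

Finally, $\mathbb E[d_i\mid\text{past},\ell_t]=\ell_{t,i}-\langle w,\ell_t\rangle$. After $t$ rounds, $0\le\mathbb Ez_i=B(K,T)-\mathrm{Reg}_i(t)$. ∎

### A.2 The pool (Lemma 3.6)

Run Algorithm 1 with parameters $(m,T)$ and share $\varepsilon$ on a growing pool. The first member is the expert that plays $a_t$. Each admitted arm joins with budget $B=B(m,T)$. Spread the uniform exploration mass $\gamma$ over the current pool. While there is only one member, follow it and leave its budget unchanged.

The inequalities (1) hold with $m$ in place of $K$. The quantity $\bar S=S_2+(m-|\text{pool}|)/B^2$ is unchanged by admissions and satisfies $\bar S'\le\bar S+\kappa\bar S^2$. The preceding induction, applied to $\bar S$, keeps all budgets positive.

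By optional stopping, the expected regret against a member, from its entry until any stopping time, is at most $B/\varepsilon$. Apply this to $a_t$ up to $\sigma\wedge\tau_i$, and to arm $i$ afterwards. ∎

### A.3 Tilting (Lemma 3.7)

The adversary generates the additional random sets itself. It gives $\xi_{t,i}$ conditional mean $\delta_t$ and keeps all other signs fair. The policy acts only on its observations, so the conditional law of $(i_t,j_t,O_t)$ given $\mathcal G_{t-1}$ is unchanged. Thus $Y_t/y$ is the likelihood ratio on $\sigma(\mathcal G_{t-1},i_t)$. The conditional regret in round $t$ is $\frac12\delta_t\mathbb 1[i_t\ne i]$. ∎

## B Regret against adaptive adversaries (Theorem 3.1)

The upper bound is Lemma 3.5. For the lower bound, set
$$s_t=\Big(1-\frac{t-1}T\Big)^{1/3},\qquad c_t=\frac{\sqrt{3K/T}}{s_t}.$$
Apply Lemma 3.7 to each arm, with $O_t=\{j_t\}$, $y=1$ and
$$\delta_{t,i}=\frac{u_{t,i}}{\sqrt{1+u_{t,i}^2}},\qquad u_{t,i}=c_tY_{t,i}^{-1/3}.$$

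Since $|\binom{2/3}{n}|\le\frac19$ for $n\ge2$, the binomial series gives
$$\frac{(1+\delta)^{2/3}+(1-\delta)^{2/3}}2\ge1-\frac{\delta^2}{9(1-\delta^2)}=1-\frac{u^2}9.$$
Only the explored arm's ratio changes in a round. So $\sum_iY_{t,i}^{2/3}$ decreases in conditional expectation by at most $c_t^2/9$. Also $c_t^2/(9K)=1/(3Ts_t^2)\le s_t-s_{t+1}$. Therefore
$$\frac1K\,\mathbb E_0\sum_iY_{t,i}^{2/3}\ge s_t.$$

From $u-u^3/2\le\delta\le u$ we get
$$c_tY_{t,i}^{2/3}-c_t^3/2\le Y_{t,i}\delta_{t,i}\le c_tY_{t,i}^{2/3}.$$
Jensen's inequality gives $\mathbb E_0Y_{t,i_t}^{2/3}\le(\mathbb E_0\sum_iY_{t,i})^{2/3}=K^{2/3}$. Averaged over the $K$ adversaries, the regret in round $t$ is therefore nonnegative and at least
$$\frac12\Big(c_ts_t-\frac{c_t}{K^{1/3}}-\frac{c_t^3}2\Big)=\frac12\sqrt{\frac{3K}T}\Big(1-\frac1{K^{1/3}s_t}-\frac{3K}{2(T-t+1)}\Big).$$
Sum over $t\le T-K$, using $\sum_t1/s_t\le3T/2$ and $\sum_{n=K+1}^T1/n\le\ln(T/K)$. ∎

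## C Regret against oblivious adversaries (Theorem 3.2)

### C.1 Lower bound

Put $v_t=(T-t+1)/T$. Apply Lemma 3.7 to each arm with $O_t=\{j_t\}$, $y=1$ and the deterministic tilt $\delta_t=\sqrt{K/(Tv_t+K)}$.

In round $t$, the sum $\sum_i\ln Y_{t,i}$ changes in expectation by $\frac12\ln(1-\delta_t^2)\ge-K/(2Tv_t)$. Hence $\mathbb E_0\sum_i\ln Y_{t,i}\ge\frac K2\ln v_t$. Moreover, $\mathbb E_0\ln Y_{t,i_t}\le\ln\mathbb E_0\sum_iY_{t,i}=\ln K$. By Jensen's inequality,
$$\frac1{K-1}\,\mathbb E_0\sum_{i\ne i_t}Y_{t,i}\ge K^{-1/(K-1)}\,v_t^{K/(2K-2)}.$$

Fix $\varepsilon>0$. When $v_t\ge\varepsilon$, the right side is $(1-o(1))\sqrt{v_t}$ and $\delta_t=(1-o(1))\sqrt{K/(Tv_t)}$. Each such round contributes at least $(\frac12-o(1))\sqrt{K/T}$ to the average regret. The other rounds contribute nonnegative amounts. Let $\varepsilon\to0$. ∎

### C.2 Construction for the upper bound

Fix $\varepsilon\le1/10$ and put
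$$A=\varepsilon^{-6},\qquad x=\varepsilon/A,\qquad c=(\varepsilon x/10)^4.$$
Choose integers
$$M\ge\frac1{c\varepsilon^4},\qquad H\ge\frac{3MAe^A}{\varepsilon^3},\qquad N_0\ge\max\{A/\varepsilon,\,2/c\}.$$
Let $N=N_0M^H$. All these constants depend only on $\varepsilon$. After padding by fewer than $N$ rounds, divide the horizon into $N$ equal *blocks*. We measure regret in units of $\frac12\sqrt{KT}$.

Fix the loss table, and let $\mu_{k,i}$ be the average loss of arm $i$ in block $k$. The learner draws a uniform set $\mathcal R$ of $\lceil\sqrt K\rceil$ arms. Define
$$\beta_k=\min_{i\in\mathcal R}\mu_{k,i},\qquad g_{k,i}=2\sqrt{T/K}\,(\beta_k-\mu_{k,i}).$$
We call $g_{k,i}$ the *advantage* of arm $i$. An arm is *ordinary* if its advantage is nonpositive in every block. The expected number of other arms is at most $N\sqrt K$. With probability $1-o(1)$, there are at most $K^{3/4}$ of them.

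**Measurements.** Suppose an arm has share $p$ during an interval of $n$ rounds. Estimate its average loss by $\frac12+(np)^{-1}\sum_tI_t(\ell_{t,i}-\frac12)$, and call $b=npK/T$ the *cost* of the measurement. Let $\zeta$ be the resulting error in the advantage. Then $b\zeta$ is a sum of independent centered terms, each bounded by $\sqrt{K/T}$, with total variance at most $b$. Hence, for bounded $\lambda$,
$$\ln\mathbb Ee^{\lambda b\zeta}\le(1+o(1))\,b\lambda^2/2,\qquad \mathbb E(b\zeta)^4\le3b^2+bK/T.\tag{2}$$

The front end has four components.

**Baseline (share $2\varepsilon$).** In each block, restart Algorithm 1 on all arms. A second restarted copy treats the first copy and the arms of $\mathcal R$ as its experts, and outputs $a_t$. Each copy has share $\varepsilon$. By Lemma 3.5 and $8/(\varepsilon\sqrt N)\le\varepsilon$, the expected regret of $a_t$ against $i$ in block $k$, given the earlier blocks, is at most
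$$\min\{g_{k,i}/N,\ \varepsilon\}+o(1).\tag{3}$$

**Calibration (share $\varepsilon$).** Sample $\mathcal R$ uniformly to estimate each $\beta_k$. These measurements have cost of order $\sqrt K$. By (2) and a union bound, with probability $1-o(1)$ all errors are at most $K^{-1/8}$ on the advantage scale.

**Screening.** In each block, consider every level $a\in\{A,2A,4A,\dots\}$ with $a\le\varepsilon N$. Draw $n_a=\lceil aK/(\varepsilon N)\rceil$ distinct arms uniformly and measure each at cost $a^{-3/2}$. At the end of the block, admit the $\lceil n_a/a^2\rceil$ arms with the smallest estimated losses. For large $K$, screening uses share at most $4/(\varepsilon\sqrt A)\le\varepsilon$ and admits at most $3K/(\varepsilon A)\le\varepsilon^4K$ arms in total.

**Search (share $1-5\varepsilon$).** At the start, draw $h$ uniformly from $\{0,\dots,H-1\}$ and put $\omega=1/(N_0M^h)$. Divide the horizon into $1/\omega$ equal *periods*, each consisting of $M$ equal *cells*. Cells are unions of blocks. The threshold in period $r$ is
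$$\nu_r=\frac1{2\sqrt{1+\varepsilon-(r-1)\omega}}\in[\tfrac13,\varepsilon^{-1/2}].$$

Run $\lfloor(1-5\varepsilon)\omega K/(cM)\rfloor$ *lanes*, each measuring one arm per cell at cost $c$. At the start of a period, deal every lane a list of $M+1$ arms, uniformly and without replacement across all lanes. This is possible because $N_0\ge2/c$.

A lane starts its first arm with score $x$. After each cell it adds $c(\hat g-\nu_r)$, where $\hat g$ is the arm's estimated average advantage in that cell. If the score becomes nonpositive, the lane starts its next arm with score $x$. At the end of the period, every lane's current arm is admitted. The search admits at most $K/(cM)\le\varepsilon^4K$ arms in total.

Give the remaining share $\varepsilon$ to the pool of Lemma 3.6. Its size is at most $3\varepsilon^4K$, so it adds $O(\varepsilon)$ to the normalized regret.

### C.3 Analysis

Fix a comparator $i$. Write $g_k=g_{k,i}$ and $u_k=g_k\wedge A$, and let $\bar u_r$ be the average of $u_k$ over period $r$. Let $\tau$ be the block at whose end $i$ is first admitted, and let $\varrho$ be the period containing that block. Both are infinite if $i$ is never admitted, and all sums stop at the horizon.

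By (3), the front end's regret until admission is at most $\mathbb E[F_1+F_2]+A\omega+o(1)$, where $A\omega\le\varepsilon$ and
$$F_1=\sum_{k\le\tau}\mathbb 1[g_k>A]\min\{g_k/N,\varepsilon\},\qquad F_2=\omega\sum_{r<\varrho}(\bar u_r)_+.$$

Both variables are nonnegative and bounded by constants. At a cost of $o(1)$, we may therefore fix an $\mathcal R$ with at most $K^{3/4}$ non-ordinary arms. At the same cost, we may analyze the process in which calibration errors are clipped to $[-K^{-1/8},K^{-1/8}]$. The advantages are now deterministic. This is where we use obliviousness.

**Step 1: large advantages.** Suppose $g_k>A$, and take the largest level $a\le g_k\wedge\varepsilon N$. Arm $i$ is drawn at this level with probability at least $\frac12\min\{g_k/(\varepsilon N),1\}$.

By (2), each one-sided error of size $a/2$ has probability at most $e^{-(1-o(1))\sqrt a/8}\le a^{-2}/10$. Once drawn, $i$ can miss admission only in one of two ways:

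- its own error is at most $-a/2$;
- at least $n_a/a^2$ other drawn arms have advantage plus error above $a/2$.

The expected number of such other arms is at most $n_a(a^{-2}/10+o(1))$. By Markov's inequality, $i$ is admitted with probability at least $\frac12$ once drawn. Thus
$$\mathbb P(\tau=k\mid\tau\ge k)\ge\frac{\min\{g_k/N,\varepsilon\}}{4\varepsilon}.$$
Summing over $k$ gives $\mathbb EF_1\le4\varepsilon$.

**Step 2: most periods are regular.** Call period $r$ *irregular* if $\bar u_r>0$ and the average of $u$ on one of its cells is below $\bar u_r-\varepsilon$.

Let $E_h$ be the average of $e^{\bar u_r}$ over the periods of scale $h$, for $0\le h\le H$. Cells at scale $h$ are periods at scale $h+1$. By convexity, $0\le E_0\le\dots\le E_H\le e^A$. Within an irregular period, the gap in Jensen's inequality is at least
$$(e^{-\varepsilon}-1+\varepsilon)/M\ge\varepsilon^2/(3M).$$
Averaged over $h$, the fraction of irregular periods is therefore at most $3Me^A/(\varepsilon^2H)\le\varepsilon/A$. These periods contribute at most $\varepsilon$ to $\mathbb EF_2$.

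**Step 3: the number of tests.** Fix $h$, a period $r$ and a lane. Let $Q$ be the number of arms the lane starts, counting one started after the last cell. With probability $1-o(1)$, the lane's list contains only ordinary arms. Condition on such a list.

Let $y_l>0$ be the score after cell $l$ and any replacement, with $y_0=x$. Let $e_l=c\zeta_l$ be the centered noise in that cell. Since $|e|\le c^{1/4}+c^{-3/4}e^4$,
$$y_l\le y_{l-1}-c(\nu_r-K^{-1/8})+e_l+c^{-3/4}e_l^4+\mathbb 1[\text{replacement}]\,(x+c\nu_r+c^{1/4}).$$
Sum over the cells and use $\mathbb Ee_l^4\le4c^2$ from (2). After removing the conditioning,
$$\mathbb EQ\ge(1-o(1))\frac{Mc(\nu_r-4c^{1/4})}{x+c\nu_r+c^{1/4}}\ge(1-\varepsilon)\frac{Mc\nu_r}{x}.\tag{4}$$

The event $\{Q\ge q\}$ depends only on the first $q-1$ list entries and the sampling coins. Conditioning entry $q$ to be $i$ changes their law by at most $M/K$ in total variation. So the lane starts arm $i$ with probability at least $(\mathbb EQ-o(1))/K$.

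**Step 4: the admission rate.** Suppose period $r$ is regular and $d_r:=\bar u_r-\nu_r-2\varepsilon>0$. While $i$ is being tested, each score increment is at least $c(d_r+\varepsilon-K^{-1/8})+e_l$.

By (2) and $d_r\le A$, the process $\exp(-2d_r\cdot\text{score})$ is a supermartingale until the test ends. Once started, $i$ therefore survives to the end of the period with probability at least
$$1-e^{-2xd_r}\ge(1-\varepsilon)\,2xd_r.$$
The lanes have disjoint lists, so their success probabilities add. Every period uses fresh randomness. Multiplying by the number of lanes and using (4) gives
$$\mathbb P(\varrho=r\mid\varrho\ge r)\ge(1-8\varepsilon)\,2\nu_rd_r\,\omega.\tag{5}$$

**Step 5: summation.** We have $(\bar u_r)_+\le\nu_r+2\varepsilon+(d_r)_+$. By Step 2 and (5),
$$\mathbb EF_2\le3\varepsilon+\frac1{1-8\varepsilon}\,\mathbb E\Big[\omega\sum_{r<\varrho}\nu_r+\frac{\mathbb 1[\varrho<\infty]}{2\nu_\varrho}\Big].$$
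The sum is a left Riemann sum of an increasing function, and
$$\int_0^s\frac{du}{2\sqrt{1+\varepsilon-u}}+\sqrt{1+\varepsilon-s}=\sqrt{1+\varepsilon}.$$
The bracket is thus at most $\sqrt{1+\varepsilon}$ for every value of $\varrho$. The total normalized regret is at most $1+O(\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

## D Regret with an unknown horizon (Theorem 3.3)

For $z>0$, define
$$\phi(v,z)=\int_0^{1/v_+}e^{-uz}\,du=\begin{cases}(1-e^{-z/v})/z,&v>0,\\ 1/z,&v\le0.\end{cases}$$
This function is smooth and nonincreasing in $v$, and it is decreasing and convex in $z$. Its derivatives are bounded when $|v|$ is bounded and $z$ is bounded away from zero. Direct differentiation gives
$$\phi_v=z\phi_{zz}+2\phi_z.\tag{6}$$

Both proofs use an integer $L$, a time scale $n$ and the clock
$$s_t=1+(t-1)/n\in[1,L^2],\qquad \theta_t=\sqrt{s_t}.$$

### D.1 Lower bound

**A diffusion.** On $s\in[1,L^2]$, let
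$$dZ=s^{-1/2}\,ds-s^{-1/4}\sqrt Z\,dW,\qquad Z_1=1.$$
This is a squared Bessel process of dimension four, run at clock $v/2$ with $v=\sqrt s-1$. It stays positive, and its Laplace transform is $\mathbb Ee^{-uZ_s}=(1+uv)^{-2}e^{-u/(1+uv)}$ (Revuz and Yor, 1999, Chapter XI). Integrating over $u>0$ gives
$$\mathbb E[1/Z_s]=\phi(\sqrt s-1,1)\ge s^{-1/2}.\tag{7}$$

**Splitting among horizons.** Define
$$\psi_k(s,z)=\phi(k-1-\sqrt s,z)-\phi(k-\sqrt s,z)\quad(2\le k<L),\qquad \psi_L(s,z)=\phi(L-1-\sqrt s,z).$$
These functions are nonnegative and sum to $1/z$. For $k<L$, the function $\psi_k$ vanishes once $s\ge k^2$. By (6) and Itô's formula, each $\psi_k(s,Z_s)$ is a local martingale.

Put $y_k=L^{-2}+\psi_k(1,1)$ and $T_k=(k^2-1)n$. Summation by parts and $\phi(v,1)\le1/v$ give
$$\sum_{k=2}^Lky_k\le3+\sum_{k=2}^{L-1}\frac1{k-1}\le4+\ln L.\tag{8}$$

**The adversaries.** Fix $b>C_K$ and a policy whose worst-case regret is at most $b\sqrt{KT}$ for all large $T$. Form $O_t$ by adding each arm to $\{j_t\}$ independently with probability $\varepsilon/K$. Then $\pi_{t,i}=\mathbb P_0(i\in O_t\mid\mathcal G_{t-1})$ satisfies $\pi_{t,i}\ge\varepsilon/K$ and $\sum_i\pi_{t,i}\le1+\varepsilon$. Define
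$$\Delta W_{t,i}=\frac{\xi_{t,i}\mathbb 1[i\in O_t]}{\sqrt{n\pi_{t,i}}}.$$
For every policy, these increments have conditional mean zero, conditional variance exactly $1/n$, and size at most $\sqrt{K/(\varepsilon n)}$.

Fix a smooth cutoff $\chi:(0,\infty)^L\to[0,1]$ with compact support. For each arm, whose index we suppress, start from $Z=1$ and $Y^k=y_k$. With $\chi_t=\chi(Z_t,Y_t^2,\dots,Y_t^L)$, set
$$Z_{t+1}=Z_t+\chi_t\Big(\frac1{n\theta_t}-\sqrt{Z_t/\theta_t}\,\Delta W_t\Big),$$
$$Y^k_{t+1}=Y^k_t+H^k_t\Delta W_t,\qquad H^k_t=-\chi_t\sqrt{Z_t/\theta_t}\;\partial_z\psi_k(s_t,Z_t).$$
For large $n$, all coordinates stay positive and $\delta_t^k=H_t^k/(Y_t^k\sqrt{n\pi_t})$ lies in $[-1,1]$.

Apply Lemma 3.7 to $Y^k$ with horizon $T_k$. For $T_k<t\le T_L$ we have $H^k_t=0$, and
$$H_t:=\sum_kH_t^k=\chi_t\theta_t^{-1/2}Z_t^{-3/2}\ge0.$$
Let $\bar{\mathbb E}$ denote $\mathbb E_0$ together with an average over arms. Summing over $k$ and using (8),
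$$b\sqrt{Kn}\,(4+\ln L)\ge\frac1{2\sqrt n}\sum_{t\le T_L}\bar{\mathbb E}\,\frac{H_{t,i}\mathbb 1[i_t\ne i]}{\sqrt{\pi_{t,i}}}.$$

For $X\ge0$, Hölder's inequality gives $\bar{\mathbb E}[X/\sqrt\pi]\ge(\bar{\mathbb E}X^{2/3})^{3/2}/\sqrt{\bar{\mathbb E}\pi}$. Also $H_t^{2/3}$ is bounded by a constant $c_\chi$. Hence
$$2\sqrt{1+\varepsilon}\,(4+\ln L)\,b\ge\frac1n\sum_{t\le T_L}\Big(\bar{\mathbb E}H_{t,i}^{2/3}-\frac{c_\chi}K\Big)_+^{3/2}.\tag{9}$$

**Limits.** We use the following diffusion approximation (Ethier and Kurtz, 1986, Theorem 7.4.1). Consider an Euler scheme with bounded Lipschitz coefficients, driven by martingale increments of conditional variance $1/n$ and uniformly vanishing size. It converges in law to the solution of the corresponding stochastic differential equation.

As $n\to\infty$, our scheme therefore converges to the diffusion with cutoff $\chi$. The limit does not depend on the arm, the policy or $K$. Since $H$ is a bounded continuous function of the state, we can pass to the limit in (9). Next let $b\downarrow C_K$, and then $K\to\infty$.

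Without the cutoff, the solution is $Z_s$ together with $Y^k_s=L^{-2}+\psi_k(s,Z_s)$. Its path almost surely lies in a compact subset of $(0,\infty)^L$. The two solutions agree until they leave $\{\chi=1\}$. Let this set increase to $(0,\infty)^L$. Fatou's lemma and (7) give
$$2\sqrt{1+\varepsilon}\,(4+\ln L)\liminf_KC_K\ge\int_1^{L^2}s^{-1/4}\big(\mathbb E[1/Z_s]\big)^{3/2}ds\ge2\ln L.$$
Letting $\varepsilon\to0$ and $L\to\infty$ proves $\liminf_KC_K\ge1$. ∎

### D.2 Upper bound

**Lemma D.1.** For every $\varepsilon>0$ there is $K_0$ such that, if $K\ge K_0$ and $N\ge K_0K$, some policy satisfies
$$\mathrm{Reg}(t)\le\sqrt{Kt}+\varepsilon\sqrt{KN}\qquad\text{for all }t\le N$$
against adaptive adversaries.

*Proof.* It suffices to obtain an error $O(\varepsilon)\sqrt{KN}$ with an absolute constant, for $\varepsilon\le1/10$. Other implied constants may depend on $\varepsilon$, and $o(1)$ refers to $K\wedge(N/K)\to\infty$. Set
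$$L=\lceil\varepsilon^{-2}\rceil,\qquad n=\frac N{L^2-1},\qquad \lambda=1-6\varepsilon,\qquad \eta=2\sqrt{\frac\lambda{Kn}}.$$

**Budgets.** Each arm starts with budget $z_{1,i}=1/\varepsilon$. It is *active* until its budget is at most $\varepsilon^3$, when it is admitted. Give share $\varepsilon$ to the pool and share $\varepsilon$ to observing the recommendation $a_t$. Give each active arm the share
$$p_{t,i}=\frac\lambda K\Big(\frac{\theta_t}{z_{t,i}}+\varepsilon\Big).$$

Let $I_{t,0}$ and $I_{t,i}$ indicate the disjoint events that the round is assigned to the recommendation and to arm $i$. For active arms, update
$$\hat r_{t,i}=\frac{I_{t,0}}\varepsilon\big(\ell_{t,a_t}-\tfrac12\big)-\frac{I_{t,i}}{p_{t,i}}\big(\ell_{t,i}-\tfrac12\big),$$
$$z_{t+1,i}=z_{t,i}+2(\theta_{t+1}-\theta_t)-\eta\hat r_{t,i}.$$
Since $\eta|\hat r_{t,i}|=O(\sqrt{K/n})=o(1)$, no budget falls below $\varepsilon^3/2$.

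**Feasibility.** For $k\in[L]$, let
$$G_{t,k}=\frac1K\sum_i\phi(k-\theta_t,z_{t,i}),$$
where each summand is frozen when its arm is admitted. Initially, $G_{1,k}\le\varepsilon$ and $(k-1)G_{1,k}\le1$. Declare *failure* when some $G_{t,k}$ exceeds $G_{1,k}+\varepsilon/(L+1)$. After failure, run a fresh copy of Algorithm 1 with horizon $N$.

Before failure, taking $k=\lfloor\theta_t\rfloor$ gives
$$\frac1K\sum_{i\text{ active}}\frac{\theta_t}{z_{t,i}}\le(k+1)G_{t,k}\le1+3\varepsilon.$$
The shares therefore sum to at most $2\varepsilon+\lambda(1+4\varepsilon)\le1$. Also $G_{t,1}\le2\varepsilon$, and each admitted arm contributes at least $\varepsilon^{-3}$ to $KG_{t,1}$. So at most $2\varepsilon^4K$ arms have been admitted.

**Recommendations.** Define $D_{1,k}=0$ and
$$f_{t,k,i}=-\phi_z(k-\theta_t,z_{t,i})\ge0,\qquad D_{t+1,k}=D_{t,k}+\frac\eta K\sum_{i\text{ active}}f_{t,k,i}\hat r_{t,i}.$$
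Draw $a_t$ among the active arms with probability proportional to $\sum_k(D_{t,k})_+f_{t,k,i}$. If all these weights vanish, choose any arm.

This choice makes $\sum_k(D_{t,k})_+(D_{t+1,k}-D_{t,k})$ have conditional mean zero. The increments of $D$ are $O(\eta)$, because $\sum_i|\hat r_{t,i}|=O(K)$. Stop the process at failure or after round $N$. Using $(D+d)_+^2\le D_+^2+2D_+d+d^2$, we obtain at this stopping time
$$\mathbb E\sum_k(D_k)_+^2=O(N\eta^2)=O(1/K).\tag{10}$$

**Failure is rare.** We have
$$\theta_{t+1}-\theta_t=\frac{1+o(1)}{2n\theta_t},\qquad \mathbb E[\eta^2\hat r_{t,i}^2\mid\text{past}]\le\frac{(z_{t,i}/\theta_t)\wedge\varepsilon^{-1}+o(1)}n.$$
Expand each active summand of $G_{t,k}$ by Taylor's theorem. The terms $-\eta\phi_z\hat r_{t,i}$ form the increment of $D_{t,k}$. The remaining part of each summand is
$$(2\phi_z-\phi_v)(\theta_{t+1}-\theta_t)+\tfrac12\phi_{zz}\eta^2\hat r_{t,i}^2+o(1)\big(\eta^2\hat r_{t,i}^2+1/n\big).$$
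By (6) and $\phi_{zz}\ge0$, its conditional mean is at most $o(1/n)$. Its average over arms is $O(1/n)$ in absolute value, because $\sum_i\hat r_{t,i}^2=O(K^2)$.

It follows that $G_{t,k}-G_{1,k}-D_{t,k}$ is at most $o(1)$ plus a martingale of variance $O(1/n)$. Together with (10) and Markov's inequality, this shows that failure has probability $o(1)$. The rounds after failure therefore contribute $o(\sqrt{KN})$ to the regret.

**Regret.** The estimate $\hat r_{t,i}$ is unbiased for $\ell_{t,a_t}-\ell_{t,i}$, and the budgets are positive. Thus the front end's regret against $i$, up to the earliest of admission, failure and round $t$, is at most
$$\frac{\varepsilon^{-1}+2(\theta_{t+1}-1)}\eta\le\frac1{\sqrt\lambda}\Big(\sqrt{Kt}+\frac{\sqrt{Kn}}{2\varepsilon}\Big)\le\sqrt{Kt}+O(\varepsilon)\sqrt{KN}.$$
Lemma 3.6 adds another $O(\varepsilon)\sqrt{KN}$. ∎

**Random restarts.** Fix a large $M$ and apply Lemma D.1 with $\varepsilon=1/M$. Draw $U$ uniformly from $[0,1]$ and put $N_r=\lfloor K_0KM^{r+U}\rfloor$ for $r\ge0$, with $N_{-1}=0$. On rounds $(N_{r-1},N_r]$, run the lemma's policy with $N=N_r$.

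Fix $T\ge K_0K$. The epoch containing $T$ has $N_r\le MT$, so it contributes at most $(1+M^{-1/2})\sqrt{KT}$. Each earlier epoch contributes at most $2\sqrt{KN_r}$. Integrating over $U$ gives
$$\mathbb E\sum_{r:\,N_r<T}\sqrt{N_r}\le\frac{2\sqrt T}{\ln M}.$$
Hence $\mathrm{Reg}(T)\le(1+M^{-1/2}+4/\ln M)\sqrt{KT}$. Taking $M$ large proves the theorem. ∎

## E Best-of-both-worlds guarantee (Corollary 3.4)

We use two published results.

- There is a horizon-free decoupled policy $\mathcal B$ with SCA regret $O(K/\Delta_{\min})$ (Rouyer and Seldin, 2020; Kim et al., 2026).
- With two experts and losses in $[0,1]$, AdaHedge has regret at most $2\sqrt V+3$. Here $V$ is the sum over rounds of the variance of the losses under its weights (de Rooij et al., 2014).

Run the given policy with share $1-3\varepsilon$ and $\mathcal B$ with share $\varepsilon$. Let $a_t$ and $b_t$ be their recommendations, and give share $\varepsilon$ to observing each one. Choose between them using AdaHedge. Report an expert's loss to AdaHedge if the round was assigned to observing it, and report zero otherwise. If $a_t=b_t$, report zero for both.

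The expected difference between the reported losses is $\varepsilon$ times the true difference. The regret against either policy is therefore at most $(2\sqrt{\mathbb EV}+3)/\varepsilon$. Since $V\le T/4$, this proves the adversarial claim. Sharing preserves obliviousness, because its coins can be drawn in advance.

In the SCA regime, $\mathcal B$ faces the gaps $\varepsilon\Delta_i$. Its true regret is thus $O(K/(\varepsilon^2\Delta_{\min}))$.

Let $(w_t,1-w_t)$ be the AdaHedge weights. Then $V\le\sum_tw_t(1-w_t)\mathbb 1[a_t\ne b_t]$. When the recommendations differ, at least one is suboptimal, and it is played with probability at least $w_t(1-w_t)$. Hence $\mathbb EV\le\mathrm{Reg}(T)/\Delta_{\min}$, and
$$\mathrm{Reg}(T)\le O\Big(\frac K{\varepsilon^2\Delta_{\min}}\Big)+\frac2\varepsilon\sqrt{\frac{\mathrm{Reg}(T)}{\Delta_{\min}}}+\frac3\varepsilon.$$
Solving this inequality gives $\mathrm{Reg}(T)=O(K/(\varepsilon^2\Delta_{\min}))$. ∎
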